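# BERRY–ESSEEN BOUND AND EDGEWORTH EXPANSION OF KERNEL DENSITY ESTIMATOR FOR LINEAR PROCESS UNDER SHORT-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel density estimator of a linear process $X_t=\sum_{r\ge0}a_rZ_{t-r}$ at finitely many points where the marginal density is positive. Suppose that $\sum|a_r|<\infty$, the i.i.d. innovations have a Lipschitz density and $E|Z_0|^3\log(1+|Z_0|)<\infty$, and the kernel has an integrable derivative of bounded variation. We show that, uniformly over convex sets, the law of the centered estimator is within $O((nb_n)^{-1/2})$ of the normal law with the same covariance, and has a one-term Edgeworth expansion with error $o((nb_n)^{-1/2})$. Every bandwidth sequence with $b_n\to0$ and $nb_n\to\infty$ is allowed. The bound also holds under the hypotheses of Furmańczyk's central limit theorem, and so does the expansion if the kernel is non-lattice. When the moment condition is reduced to finite variance, the expansion holds with error $o((nb_n)^{-1/2}+b_n)$.

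**1. Introduction.** Suppose that we observe $X_1,\dots,X_n$, where

$$X_t=\sum_{r=0}^\infty a_rZ_{t-r}\tag{1.1}$$

and the $Z_i$, $i\in\mathbb Z$, are i.i.d. After shifting and rescaling the innovations we may take $a_0=1$. The density $f$ of $X_1$ is estimated by

$$f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{b_n}\Big),\qquad b_n\to0,\quad nb_n\to\infty.\tag{1.2}$$

For distinct points $x_1,\dots,x_s$ put

$$T_n=(nb_n)^{1/2}\big(f_n(x_k)-Ef_n(x_k)\big)_{k\le s},\qquad \Sigma=\operatorname{diag}\Big(f(x_k)\int K^2\Big).$$

Improving on Chanda [4] and on Hallin and Tran [10], Furmańczyk [7] showed that $T_n$ converges in law to $N(0,\Sigma)$ for all bandwidths in (1.2). He took centered innovations with finite variance and characteristic function $\phi$, a bounded density $K$, and assumed that for some $\delta>0$

$$\int|K(y+u)-K(y)|\,dy\le C|u|,\qquad\int|u\phi(u)|\,du<\infty,\qquad\sum_{r\ge j}a_r^2=O(j^{-3-\delta}).\tag{1.3}$$

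Wu and Mielniczuk [14] then obtained asymptotic normality when $\sum|a_r|<\infty$ and the innovations have finite variance and a Lipschitz density. Honda [11] treated infinite variance.

Less is known about the error of the approximation. For independent data, Edgeworth expansions go back to Hall [8]. El Machkouri [5] gave a Berry–Esseen bound $O(n^{-\theta})$, with $\theta<1/3$, under a weighted summability condition. The closest result we know is that of Kuffner, Lee and Young [13]. For one point, exponentially strongly mixing data and $b_n=O(n^{-1/5})$, their error is $O((nb_n)^{-1/2}+b_n\log n)$. Jirak [12] proves the rate $n^{-1/2}$ for a fixed Lipschitz function of (1.1) under three moments and $\sum r^{1/2}|a_r|<\infty$. His constants depend on the function, whereas here the function changes with $n$.

In this note we replace the convergence in [7] by a bound of the optimal order $(nb_n)^{-1/2}$ over convex sets, using the exact covariance of $T_n$ and points where $f>0$. For non-lattice kernels we identify the leading error term. Our assumptions are weaker than those of [7], involve no mixing, and add nothing to (1.2). With an extra error $o(b_n)$, and for kernels of bounded variation, the results also cover the short-range dependent processes of [14].

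The proof is a Lindeberg argument for martingales combined with a recursive concentration bound, in the manner of Bolthausen [2]. Martingale projections smoothed by the innovation density are used as in [14], and the non-lattice condition is used as in Esseen [6]. The additional step is to carry along a random Edgeworth measure, built from the conditional cumulants of the part of the sum not yet observed.

**2. Assumptions and the main results.** Fix $\alpha\in(0,1]$ and write

$$\lambda(u)=1\wedge|u|^\alpha,\qquad\Lambda(z)=1+\sum_{r\ge0}\lambda(a_rz),\qquad\Delta_uH=H(\cdot+u)-H.$$

(B.1) $K$ is bounded and integrable, $\int K=1$, and $\|\Delta_uK\|_1\le C\lambda(u)$.

(B.2) $Z_0$ has a bounded density $g$. For some $k$, the density $g_k$ of $\sum_{r<k}a_rZ_r$ is Hölder continuous with exponent $\alpha$.

(B.3) $E\Lambda(Z_0)^2<\infty$.

(B.4) $\|\Delta_u\Delta_vK\|_1\le C\lambda(u)\lambda(v)$ for all real $u,v$.

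(B.5) $E\Lambda(Z_0)^3\log\Lambda(Z_0)<\infty$.

(B.6) $K$ is non-lattice: $\int(1-\cos\theta K(u))\,du>0$ for every $\theta\ne0$.

Under (B.2) and (B.3), the series (1.1) converges absolutely a.s., and $f$ is bounded and continuous. **We assume throughout that $f(x_k)>0$ for all $k$.** Let $\Sigma_n=\operatorname{Cov}T_n$, let $\varphi_V$ be the $N(0,V)$ density, and put

$$q_n=\varphi_{\Sigma_n}-\frac{\int K^3}{6(nb_n)^{1/2}}\sum_{k=1}^sf(x_k)\,\partial_k^3\varphi_\Sigma,\qquad d(T_n,q)=\sup_A\Big|P(T_n\in A)-\int_Aq\Big|,$$

where $A$ runs over the convex Borel subsets of $\mathbb R^s$.

THEOREM 2.1. *Under* (B.1)–(B.5) *we have $\Sigma_n\to\Sigma$ and*

$$d(T_n,\varphi_{\Sigma_n})=O\big((nb_n)^{-1/2}\big).$$

*Moreover, $d(T_n,q_n)=o((nb_n)^{-1/2})$ if and only if* (B.6) *holds.*

THEOREM 2.2. *Under* (B.1)–(B.3) *we have $\Sigma_n\to\Sigma$ and $d(T_n,\varphi_{\Sigma_n})=O((nb_n)^{-1/2})+o(b_n)$. If* (B.6) *also holds, then*

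$$d(T_n,q_n)=o\big((nb_n)^{-1/2}+b_n\big).$$

The hypotheses of [7] imply (B.1)–(B.5) with $\alpha=1/2$. Indeed, by (1.3), $g$ is bounded and Lipschitz, and $\|\Delta_u\Delta_vK\|_1\le C\min(1,|u|,|v|)$. Hölder's inequality gives $\sum_{j\le r<2j}|a_r|^{1/2}=O(j^{-\delta/4})$. Hence $\Lambda(z)\le1+C|z|^{1/2}$ and $E\Lambda(Z_0)^4<\infty$.

For $\alpha=1$, (B.4) holds when $K$ has an integrable derivative of bounded variation, as the Epanechnikov and Gaussian kernels do. If $\sum|a_r|<\infty$, then $\Lambda(z)\le1+C|z|$, which gives the cases described in the abstract. More generally, $E\Lambda(Z_0)^q<\infty$ if $\sum|a_r|^\beta<\infty$ and $E|Z_0|^{q\beta}<\infty$ for some $\beta\in(0,\alpha]$, so infinite variance is allowed. Every continuous kernel satisfies (B.6).

**3. Auxiliary results and proofs.** We prove both theorems together. Write $b=b_n$ and $\sigma=(nb)^{1/2}$. For Theorem 2.1 put $p=3$ and $\gamma_n=\sigma^{-1}$. For Theorem 2.2 put $p=2$ and $\gamma_n=\sigma^{-1}+b$. We take $n$ large. Positive constants $C,c$ depend only on $K$, $\alpha$, the process and the points.

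Let $E_i$ and $\operatorname{Cov}_i$ denote conditioning on $\mathcal F_i=\sigma(Z_l:l\le i)$, and let $\mathcal P_i=E_i-E_{i-1}$. Tensor products are symmetrized.

The function $h(u)=(K((x_k-u)/b))_{k\le s}$ satisfies

$$\|h\|_\infty\le C,\quad\|h\|_1\le Cb,\quad\|\Delta_vh\|_1\le C\lambda(v),\quad\|\Delta_u\Delta_vh\|_1\le Cb^{-1}\lambda(u)\lambda(v),\tag{3.1}$$

the last bound only for $p=3$. If $F$ is locally Lipschitz and $F(0)=0$, then

$$b^{-1}\int F(h(u))\tilde g(u)\,du=\sum_k\tilde g(x_k)\int F(K(u)\mathbf e_k)\,du+o(1),\tag{3.2}$$

uniformly over any uniformly bounded, equicontinuous family of functions $\tilde g$. Here $\mathbf e_k$ are the coordinate vectors. This is clear for compactly supported $K$, and follows in general by truncating $K$ in $L^1$.

Choose $k_0$ so large that $g_{k_0}$ is Hölder continuous, and either $a_r=0$ for all $r\ge k_0$ or three of $a_0,\dots,a_{k_0-1}$ are non-zero. For $r<k_0$ put $\lambda_r=\ell_r\equiv1$. For $r\ge k_0$ put

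$$\lambda_r=\lambda,\qquad\ell_r(z)=\lambda(a_rz)+E[\lambda(a_rZ_0)\Lambda(Z_0)^{p-1}].$$

Let $\Lambda_*=\sum_{r\ge0}\ell_r$. By convolution,

$$\|g_k\|_\infty\le C,\qquad\|\Delta_vg_k\|_\infty\le C\lambda_k(v)\qquad(k\ge1).\tag{3.3}$$

Also $\ell_r\le C$ and $1\le\Lambda_*\le C\Lambda$. Since $\lambda$ is subadditive, for every $z$ we have

$$E\lambda_r(a_r(z-Z_0))\le\ell_r(z),\qquad E[\ell_r(Z_0)\Lambda_*(Z_0)^{p-1}]\le C\ell_r(z).\tag{3.4}$$

The numbers $\varpi_m=\sum_{r\ge0}E[\ell_r(Z_0)\ell_{r+m}(Z_0)]$ are summable by (B.3).

Given the past, the process has the form

$$X_t^y=y_t+\sum_{r=0}^{t-1}a_rZ_{t-r},\qquad t\ge1,$$

with a fixed real sequence $y$. The next two lemmas hold uniformly in $y$. Put $\|H\|_{(t)}=\|H\|_1+\|H\|_\infty1_{\{t<k_0\}}$.

LEMMA 3.1. *For bounded integrable $H,H'$,*

$$|\mathcal P_iH(X_t^y)|\le C\|H\|_1\ell_{t-i}(Z_i),\qquad1\le i<t,\tag{3.5}$$

$$|\operatorname{Cov}(H(X_t^y),H'(X_{t'}^y))|\le C\|H\|_{(t)}\|H'\|_1\varpi_{t'-t},\qquad t<t'.\tag{3.6}$$

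*If $|B_i|\le|h(X_i^y)|+b\Lambda_*(Z_i)^{p-1}$ for all $i\ge1$, then*

$$\sum_{1\le i<t}E[\ell_{t-i}(Z_i)|B_i|]\le Cb.\tag{3.7}$$

*If in addition $|B_t|\le b\Lambda_*(Z_t)^{p-1}$, then*

$$\sum_{1\le i\le t}E|B_i\,\mathcal P_iH(X_t^y)|\le Cb\|H\|_{(t)}.\tag{3.8}$$

Proof. The variable $E_iH(X_t^y)$ is the integral of $H$ against a translate of $g_{t-i}$. Replacing $Z_i$ by an independent copy $Z_i'$ moves this translate by $a_{t-i}(Z_i'-Z_i)$. So (3.3) and (3.4) give (3.5).

Let $\Pi$ be a product of functions $\ell_r,\Lambda_*$, evaluated at $Z_t$ and at most one other innovation. Then

$$E[|H(X_t^y)|\,\Pi]\le C\|H\|_{(t)}E\Pi.\tag{3.9}$$

This is trivial for $t<k_0$. For $t\ge k_0$, by the choice of $k_0$, there is an $r<k_0$ with $a_r\ne0$ such that $\Pi$ does not depend on $Z_{t-r}$. Integrating out that innovation proves (3.9).

The covariance in (3.6) equals $\sum_{i\le t}E[\mathcal P_iH(X_t^y)\,\mathcal P_iH'(X_{t'}^y)]$. Apply (3.5), and for $i=t$ use $|\mathcal P_tH(X_t^y)|\le|H(X_t^y)|+C\|H\|_1$ and (3.9).

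In (3.7) the terms containing $\Lambda_*$ sum to at most $bE\Lambda_*(Z_0)^p$. The term containing $h(X_i^y)$ is at most $Cb$ for $i<k_0$, and at most $CbE\ell_{t-i}(Z_0)$ otherwise, by (3.9). Finally, (3.8) follows from (3.5) and (3.7) for $i<t$, and from (3.9) for $i=t$. ∎

For a finite set $J$ of positive integers, let $V(y)$ be the covariance matrix of $\sum_{t\in J}h(X_t^y)$, and let $U^\circ(y)=\sum_{t\in J}Eh(X_t^y)^{\otimes3}$. If $p=3$, let $U(y)$ be the third central moment tensor of the sum. If $p=2$, put $U=U^\circ$.

LEMMA 3.2. *Uniformly in $J$,*

$$\Big|V(y)-\sum_{t\in J}Eh(X_t^y)^{\otimes2}\Big|\le C(|J|b^2+b),\tag{3.10}$$

$$|V(y')-V(y)|+|U(y')-U(y)|\le Cb\sum_{t\in J}\lambda_t(y_t'-y_t).\tag{3.11}$$

Proof. By polarization we may take $h$ scalar. Fix $t\in J$ and put $\xi=h(X_t^y)$ and $S=\sum_{t'\in J\setminus\{t\}}h(X_{t'}^y)$. By (3.5),

$$|\mathcal P_iS|\le|h(X_i^y)|1_{\{i\ne t\}}+Cb\Lambda_*(Z_i).$$

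Hence (3.8) gives $|\operatorname{Cov}(H(X_t^y),S)|\le Cb\|H\|_{(t)}$. Taking $H=h$ and summing over $t$ proves (3.10).

For (3.11) it suffices to add $v$ to the single coordinate $y_t$. By (3.3), the first three moments of $\xi$ change by at most $Cb\lambda_t(v)$. So do $\operatorname{Cov}(\xi,S)$ and $\operatorname{Cov}(\xi^2,S)$, as we see by taking $H=\Delta_vh$ and $H=\Delta_v(h^2)$. This settles $V$ and $U^\circ$.

Let $p=3$, $H=\Delta_vh$ and $Y=H(X_t^y)$, so that $\|H\|_{(t)}\le C\lambda_t(v)$. By multilinearity, only the joint cumulant of $Y,S,S$ remains to be bounded. Successive conditioning (the formula of Brillinger [3]) gives

$$\operatorname{cum}(Y,S,S)=\sum_{i\le t}E\big[\mathcal P_iY\{(\mathcal P_iS)^2+\mathcal P_i\operatorname{Cov}_i(S,S)\}\big]+2\sum_{i<t}E\big[\mathcal P_iS\;\mathcal P_i\operatorname{Cov}_i(Y,S)\big].\tag{3.12}$$

The bound (3.11) for $V$, together with (3.4), yields $|\mathcal P_i\operatorname{Cov}_i(S,S)|\le Cb\Lambda_*(Z_i)$. By (3.8), the first sum in (3.12) is $O(b\lambda_t(v))$.

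In the second sum, consider first the fewer than $k_0$ indices $i>t-k_0$. Each term is bounded in absolute value by $\sum_{l=i+1}^tE|\mathcal P_iS\,\mathcal P_lS\,Y|$. For $l<t$ the summand is at most $Cb\|H\|_1$, because $E_{t-1}|Y|\le C\|H\|_1$ and all the projections of $S$ have second moment at most $Cb$. For $l=t$ it is at most $CbE[\Lambda_*(Z_i)\Lambda_*(Z_t)|Y|]\le Cb\lambda_t(v)$, by (3.9).

Now let $i\le t-k_0$, $t'>i$ and $t'\ne t$. Resampling $Z_i$ shifts $X_t^y$ by $u=a_{t-i}(Z_i'-Z_i)$ and $X_{t'}^y$ by $u'=a_{t'-i}(Z_i'-Z_i)$. If $t'-i\ge k_0$, then by (3.6) and (3.1) the change in $\operatorname{Cov}_i(Y,h(X_{t'}^y))$ is at most

$$C\varpi_{|t-t'|}\big(\|\Delta_uH\|_1\|h\|_1+\|H\|_1\|\Delta_{u'}h\|_1\big)\le C\varpi_{|t-t'|}\lambda(v)\big(\lambda(u)+\lambda(u')\big).$$

If $t'-i<k_0$, then $t'<t$, and (3.6) bounds the covariance itself by $C\varpi_{t-t'}\lambda(v)$. Consequently

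$$|\mathcal P_i\operatorname{Cov}_i(Y,S)|\le C\lambda(v)\sum_{t'>i}\varpi_{|t-t'|}\big(\ell_{t-i}(Z_i)+\ell_{t'-i}(Z_i)\big).$$

Multiply by $|\mathcal P_iS|$, take expectations, and sum over $i$ using (3.7). Summing then over $t'$ gives $O(b\lambda(v))$. ∎

We return to the stationary process. Put $\xi_t=h(X_t)$ for $t\ge1$, $\xi_t=0$ for $t\le0$, and $W=\sum_{t=1}^n(\xi_t-E\xi_t)=\sigma T_n$. For integers $j\le n$ define

$$M_j=E_jW,\qquad m_j=n-(j\vee0),\qquad\rho_j=(bm_j)^{1/2},$$

$$R_j=b\sum_{t=j\vee1}^n\ell_{t-j}(Z_j),\qquad\Theta_j=\sum_{j\vee0<t\le n}\ \sum_{i\le j}\lambda(a_{t-i}Z_i).$$

Let $V_j,U_j,U_j^\circ$ be the values of $V,U,U^\circ$ for $J=\{t\ge1:1\le j+t\le n\}$ and $y_t=\sum_{r\ge t}a_rZ_{j+t-r}$. Thus $V_j=\operatorname{Cov}_jW$. Denote the increments of $M_j,V_j,U_j$ from $j-1$ to $j$ by $d_j,\dot V_j,\dot U_j$. Put $\kappa_j=d_j^{\otimes3}+3d_j\otimes\dot V_j$ if $p=3$, and $\kappa_j=\xi_j^{\otimes3}$ if $p=2$.

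By (3.4), the bound $R_j\ge b$ for $j\ge1$, and the Cauchy–Schwarz inequality,

$$ER_j^q\le Cb^{q-1}R_j\ \ (q=1,\dots,p),\qquad E_{j-1}|\xi_j|\le CER_j,\qquad E_{j-1}(|\xi_j|R_j)\le Cb^{1/2}ER_j.\tag{3.13}$$

For non-decreasing $F\ge0$ and $\rho\ge1$, writing $\Lambda_*$ for $\Lambda_*(Z_0)$, we also have

$$\sum_{j:\rho_j\le\rho}E[R_jF(R_j)]\le2\rho^2E[\Lambda_*F(b\Lambda_*)].\tag{3.14}$$

Indeed, $R_j\le b\Lambda_*(Z_j)$, and these $R_j$ involve at most $\rho^2/b+1$ values of $t$.

LEMMA 3.3. *We have*

$$E_{j-1}d_j=0,\qquad E_{j-1}(d_j^{\otimes2}+\dot V_j)=0,\qquad E_{j-1}(\kappa_j+\dot U_j)=0,\tag{3.15}$$

$$|d_j-\xi_j|+|\dot V_j|+|\dot U_j|\le CR_j.\tag{3.16}$$

*Uniformly over $j$ with $\rho_j\ge1$,*

$$|V_j|+|U_j|\le C\rho_j^2,\qquad|U_j-U_j^\circ|\le Cb^{1/2}\rho_j^2,\qquad|V_j-\rho_j^2\Sigma|\le Cb\Theta_j+o(\rho_j^2).\tag{3.17}$$

Proof. To get (3.15), expand the powers of $W-M_{j-1}=(W-M_j)+d_j$. For $p=2$, the last identity follows directly from the definition of $U^\circ$.

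The bound for $d_j$ follows from (3.5). By (3.11) and (3.4), $|\mathcal P_jV_j|+|\mathcal P_jU_j|\le CR_j$. By (3.15) and (3.13), $|E_{j-1}\dot V_j|\le CR_j$, which gives the bound for $\dot V_j$. It follows that

$$|d_j^{\otimes3}+3d_j\otimes\dot V_j-\xi_j^{\otimes3}|\le C(|\xi_j|R_j+R_j^2+R_j^3).\tag{3.18}$$

Thus also $|E_{j-1}\dot U_j|\le CR_j$, and (3.16) holds.

Since $U_j=\sum_{j<i\le n}E_j\kappa_i$, the second bound in (3.17) follows from (3.18), (3.13) and (3.14). The first then follows using (3.10). For $t\ge k_0$, (3.3) gives

$$|Eh(X_t^y)^{\otimes2}-E\xi_1^{\otimes2}|\le Cb\Big(\lambda(y_t)+\sum_{r\ge t}E\lambda(a_rZ_0)\Big),$$

and $E\xi_1^{\otimes2}=b\Sigma+o(b)$ by (3.2). Sum over $t\in J$, noting that $|J|\ge1/b\to\infty$ and $\sum_J\lambda(y_t)\le\Theta_j$. With (3.10), this gives the last bound. ∎

Let $j\to-\infty$ with $n$ fixed. Almost surely $R_j,\Theta_j\to0$, and by reverse martingale convergence $(M_j,V_j,U_j)$ tends to a constant $(0,\sigma^2\Sigma_n,U_{-\infty})$. By (3.17) and (3.2), $\Sigma_n\to\Sigma$, and $\sigma^{-2}U_{-\infty}$ tends to the diagonal tensor with entries $f(x_k)\int K^3$.

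Take $L\in[1,\sigma]$, with $L\ge b^2\sigma$ if $p=2$, and set $j_0=n-\lceil L^2/b\rceil$. Constants below do not depend on $L$. For $j\le j_0$ define

$$G_j=\{R_j\le\eta\rho_j\},\qquad\Omega_j=\bigcap_{i\le j}\big(G_i\cap\{\Theta_i\le\eta m_i\}\big),\qquad D_j=(\Omega_{j-1}\cap G_j)\setminus\Omega_j.$$

Then $1_{\Omega_j}\to1$ a.s. as $j\to-\infty$. Call $(V,U)$ *regular at scale $\rho$* if $c\rho^2I\le V\le C\rho^2I$ and $|U|\le C\rho^2$. By Lemma 3.3 we can fix a small $\eta>0$, and the constants in this definition, with two properties. On $\Omega_j$, the pair $(V_j,U_j)$ is regular at scale $\rho_j$. On $\Omega_{j-1}\cap G_j$, the segment from $(V_{j-1},U_{j-1})$ to $(V_j,U_j)$ is regular at scale $\rho_{j-1}$. Note that $\rho_j\le\rho_{j-1}\le2\rho_j$.

Fix a convex Borel set $A\ne\emptyset,\mathbb R^s$. All estimates will be uniform in $A$. Put

$$A(\tau)=\{w:\operatorname{dist}(w,\partial A)\le\tau\},\qquad\chi_\rho(w)=\big(1+\operatorname{dist}(w,\partial A)/\rho\big)^{-3/2},\qquad\chi^{(j)}=\chi_{\rho_j}(M_j).$$

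We use the classical bound ([1], Corollary 3.2), valid for every convex set:

$$\int_{A(\tau)}\varphi_I\le C_s\tau\qquad(\tau>0).\tag{3.19}$$

For a bounded Borel function $\omega$ define

$$\Phi(w,V)=\int\omega(w+x)\varphi_V(x)\,dx,\qquad\Psi(w,V,U)=\Phi+\tfrac16U\cdot\nabla^3\Phi,$$

where $\nabla$ acts on $w$. Write $\Phi_j,\Psi_j$ for the values at $(M_j,V_j,U_j)$. If $\omega=1_A$, then $\Psi=Q_{V,U}(A-w)$, where $Q_{V,U}$ is the signed measure with density $\varphi_V-\frac16U\cdot\nabla^3\varphi_V$.

LEMMA 3.4. *Let $(V,U)$ be regular at scale $\rho\ge1$.*

(i) *If $\omega=1_A$, then $|\Psi-1_A(w)|\le C\chi_\rho(w)$, and $|\nabla^k\Phi|\le C_k\rho^{-k}\chi_\rho(w)$ for $k\ge1$.*

(ii) *If $\omega=\chi_\tau$ with $\tau\le\rho$, then $|\nabla^k\Phi|\le C_k(\tau/\rho)\rho^{-k}\chi_\rho(w)$ for $k\ge0$.*

Proof. We have $|\nabla^k\varphi_V(x)|\le C_k\rho^{-k-s}e^{-c|x|^2/\rho^2}$. Let $d=\operatorname{dist}(w,\partial A)$. For (i), subtract the constant $1_A(w)$ from $\omega$ and note that $1_A(w+x)=1_A(w)$ when $|x|<d$.

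For (ii), the inequality $\chi_\tau\le C\sum_{i\ge0}2^{-3i/2}1_{A(2^i\tau)}$ and (3.19) give

$$\int\chi_\tau(w+x)\rho^{-s}e^{-c|x|^2/(2\rho^2)}\,dx\le C\tau/\rho.$$

This settles the case $d\le\rho$. If $d>\rho$, the region $|x|>d/2$ gains a factor $e^{-cd^2/(8\rho^2)}$. On its complement, $\chi_\tau(w+x)\le C(\tau/d)^{3/2}\le C(\tau/\rho)\chi_\rho(w)$. ∎

Put $\mu_{j,q}=E[(R_j/\rho_j)^q\wedge(R_j/\rho_j)^{q+1}]$ and

$$\delta_j=\rho_j^{-3}ER_j+\mu_{j,2},\qquad e_j=\big(\rho_j^{-4}+b^{1/2}\rho_j^{-3}1_{\{p=2\}}\big)ER_j+\mu_{j,p}.$$

LEMMA 3.5 (One step). *We have*

$$\sum_{j\le j_0}\delta_j\le C,\qquad\sigma^{-1}\sum_{j\le j_0}e_j\rho_j\le\frac C{L\sigma}+o(\gamma_n).\tag{3.20}$$

*Let $j\le j_0$. If $\omega=\chi_\tau$ with $\tau\le\rho_j$, then on $\Omega_{j-1}$*

$$1_{G_j}|\Phi_j-\Phi_{j-1}|\le C\frac\tau{\rho_j}\chi^{(j-1)}\frac{1+R_j}{\rho_j},\qquad|E_{j-1}1_{G_j}(\Phi_j-\Phi_{j-1})|\le C\frac\tau{\rho_j}\chi^{(j-1)}\delta_j.\tag{3.21}$$

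*If $\omega=1_A$, then on $\Omega_{j-1}$*

$$|E_{j-1}1_{G_j}(\Psi_j-\Psi_{j-1})|\le C\chi^{(j-1)}e_j.\tag{3.22}$$

Proof. Group the indices into blocks $\rho\le\rho_j<2\rho$, where $\rho=2^iL\le\sigma$. By (3.14), within one block

$$\sum ER_j\le C\rho^2,\qquad\sum\mu_{j,q}\le Cb^{q-1}\rho^{2-q}E[\Lambda_*^q(1\wedge b\Lambda_*/\rho)].$$

If $p=3$, a block contributes $O(1/\rho)$ to $\sum\delta_j$, and

$$\sum e_j\rho_j\le C/L+Cb^2E[\Lambda_*^3(1+\log\Lambda_*)].$$

If $p=2$, there are $O(\log(1/b))$ blocks, and $E[\Lambda_*^2(1\wedge b\Lambda_*)]\to0$. Hence $\sum\delta_j\le C+Cb\log(1/b)$ and $\sum e_j\rho_j\le C/L+Cb^{1/2}\log(1/b)+o(b\sigma)$. This proves (3.20).

Now put $\rho=\rho_{j-1}$ and $\chi=\chi^{(j-1)}$. On $G_j$ we have $|d_j|\le C\rho$, so $\chi_\rho\le C\chi$ between $M_{j-1}$ and $M_j$. Recall that $\partial_V\Phi=\frac12\nabla^2\Phi$. By Lemma 3.4, each derivative in $w$, $V$ or $U$ contributes a factor $\rho^{-1}$, $\rho^{-2}$ or $\rho^{-3}$, respectively. The mean value theorem and (3.16) give the first part of (3.21).

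With derivatives evaluated at time $j-1$, Taylor's formula gives on $G_j$

$$\Phi_j-\Phi_{j-1}=\nabla\Phi\cdot d_j+\tfrac12\nabla^2\Phi\cdot(d_j^{\otimes2}+\dot V_j)+O\Big(\frac\tau\rho\chi\,\frac{|\xi_j|+R_j^2+R_j^3}{\rho^3}\Big).$$

The main part has conditional mean zero by (3.15). On $G_j^c$ it is $O((\tau/\rho)\chi R_j^2/\rho^2)$. Together with (3.13), this proves the second part of (3.21).

Similarly, for $\omega=1_A$, on $G_j$ we have

$$\begin{aligned}\Psi_j-\Psi_{j-1}={}&\nabla\Psi\cdot d_j+\tfrac12\nabla^2\Psi\cdot(d_j^{\otimes2}+\dot V_j)+\tfrac16\nabla^3\Phi\cdot(d_j^{\otimes3}+3d_j\otimes\dot V_j+\dot U_j)\\&+O\big(\chi\rho^{-4}(|\xi_j|+R_j^2+R_j^4)\big).\end{aligned}$$

Indeed, every omitted monomial in the increments has degree between two and four and a coefficient $O(\chi\rho^{-4})$, and $\nabla^3\Psi-\nabla^3\Phi=O(\chi\rho^{-4})$. If $p=2$, use (3.18) to replace $d_j^{\otimes3}+3d_j\otimes\dot V_j$ by $\kappa_j$, at the cost $O(\chi\rho^{-3}(|\xi_j|R_j+R_j^2+R_j^3))$. For either value of $p$, the main part now has conditional mean zero and is $O(\chi(R_j/\rho)^p)$ on $G_j^c$. So (3.22) follows from (3.13). ∎

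The next lemma shows that $M_j$ is seldom near $\partial A$, and still more seldom at the moment when we lose control of $V_j$.

LEMMA 3.6 (Concentration). *We have*

$$E[\chi^{(j)}1_{\Omega_j}]\le C\rho_j/\sigma\quad(j\le j_0),\qquad\sum_{j\le j_0}E[\chi^{(j)}1_{D_j}]\le\frac C{L\sigma}.$$

Proof. Fix $k$ with $\sum_{r\ge k}E\lambda(a_rZ_0)\le\eta/8$. Let $m$ be a power of two for which $\mathcal J_m=\{j\le j_0:m/2<m_j\le m\}$ is non-empty. Thus $m\ge L^2/b$. Define

$$F_i=\sum_{\substack{(n-m)\vee0<t\le n\\t-i\ge k}}\lambda(a_{t-i}Z_i),\qquad\beta_i=(b/m)^{1/2}(F_i-EF_i),\qquad\pi_j=1+\Big(\sum_{i\le j}\beta_i\Big)^2.$$

For $j\in\mathcal J_m$ we have $\Theta_j\le k^2+\sum_{i\le j}F_i$, while $\sum_iEF_i\le\eta m/8$. On $D_j$ we have $\Theta_j>\eta m/2$. Therefore, for large $n$,

$$\pi_j\ge cbm\quad\text{on }D_j,\qquad j\in\mathcal J_m.\tag{3.23}$$

Also $|\pi_j-\pi_{j-1}|\le\pi_{j-1}(|\beta_j|+\beta_j^2)$ and $E_{j-1}\pi_j=\pi_{j-1}+E\beta_j^2$. Put

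$$\delta_j'=\delta_j+E\beta_j^2+\rho_j^{-1}E[(1+R_j)|\beta_j|].$$

We have $F_i\le\Lambda(Z_i)$ and $\sum_iE[F_i\Lambda(Z_i)]\le Cm$. By (3.20), the sum of $\delta_j'$ over all $j\le j_0$ with $m_j>m/2$ is therefore at most $C$.

Let $l\le j_0$ with $m_l>m/2$, and take $\omega=\chi_\tau$ with $\tau=\rho_l$. Since $\Phi\ge0$,

$$1_{G_j}\Phi_j\pi_j\le\Phi_{j-1}\pi_j+1_{G_j}(\Phi_j-\Phi_{j-1})\pi_j.$$

By (3.21) and Lemma 3.4(ii), for $j\le l$ we obtain on $\Omega_{j-1}$

$$E_{j-1}[1_{G_j}\Phi_j\pi_j]\le\pi_{j-1}\Big(\Phi_{j-1}+C\frac\tau{\rho_{j-1}}\chi^{(j-1)}\delta_j'\Big).$$

Put $N_j=\rho_j^{-1}E[\chi^{(j)}\pi_j1_{\Omega_j}]$. This is a bounded sequence. As $j\to-\infty$, $E[\Phi_j\pi_j1_{\Omega_j}]$ tends to $\Phi(0,\sigma^2\Sigma_n)\le C\tau/\sigma$. Summation over $j$ therefore gives

$$E[\Phi_l\pi_l1_{\Omega_l}]+\sum_{j\le l}E[\Phi_j\pi_j1_{D_j}]\le C\tau\Big(\sigma^{-1}+\sum_{j\le l}\delta_j'N_{j-1}\Big).\tag{3.24}$$

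Since $\chi_\tau(w+x)\ge\chi_\tau(w)(1+|x|/\tau)^{-3/2}$, we have $\Phi_j\ge c\chi^{(j)}$ whenever $\tau\le\rho_j\le2\tau$. Hence $N_l\le C/\sigma+C\sum_{j\le l}\delta_j'N_{j-1}$, and the discrete Gronwall inequality gives $N_l\le C/\sigma$. As $\pi_l\ge1$, the first assertion follows.

Now take $l=\max\mathcal J_m$ in (3.24) and use (3.23). This gives

$$\sum_{j\in\mathcal J_m}E[\chi^{(j)}1_{D_j}]\le C\sigma^{-1}(bm)^{-1/2}.$$

Summing over $m$ completes the proof. ∎

Let $\zeta$ be a symmetric random vector, independent of the process, whose characteristic function $\hat\zeta$ is smooth and supported in the unit ball. One may take for $\hat\zeta$ the normalized convolution square of a smooth even real function with small support.

LEMMA 3.7 (The last block). *Assume* (B.6), *and fix $L$ and $\varepsilon\in(0,1]$. Let $\nu$ be the conditional law of $W-M_{j_0}+\varepsilon\zeta$ given $\mathcal F_{j_0}$, minus $Q_{V_{j_0},U_{j_0}}$. Uniformly on $\Omega_{j_0}$, with $C_\varepsilon$ independent of $L$,*

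$$\int(1+|w|/L)^{3/2}\,|\nu|(dw)\le C_\varepsilon L^{-2}+o(1).$$

Proof. Put $m=\lceil L^2/b\rceil$. Consider any sequence of values of $y$ arising on $\Omega_{j_0}$. Passing to a subsequence, we may suppose that $b\sum_{t\le m}g_t(x_k-y_t)\to L^2z_k$ for each $k$. By (3.2) and (3.3), for $F$ as in (3.2),

$$\sum_{t\le m}EF(h(X_t^y))\to L^2\sum_kz_k\int F(K(u)\mathbf e_k)\,du.\tag{3.25}$$

By (3.10) and (3.17), $V_{j_0}$ and $U_{j_0}$ converge to the diagonal tensors with entries $L^2z_k\int K^2$ and $L^2z_k\int K^3$. Regularity gives $c\le z_k\le C$.

Take $F(w)=e^{i\theta\cdot w}-1$ and $Y_t=E_{t-1}F(h(X_t^y))$. Then $|Y_t|\le Cb$, and by (3.5) the variance of $\sum_{t\le m}Y_t$ is $O(mb^2)\to0$. Successive conditioning gives

$$E\Big[e^{i\theta\cdot\sum_{t\le m}h(X_t^y)}\prod_{t\le m}(1+Y_t)^{-1}\Big]=1.$$

The product is bounded, and it converges in probability to the constant determined by (3.25). It follows that the centered sum converges in law, with limiting characteristic function

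$$\exp\Big(L^2\sum_kz_k\theta_k^2\psi(\theta_k)\Big),\qquad\psi(v)=v^{-2}\int(e^{ivK}-1-ivK).$$

After adding $\varepsilon\zeta$, the densities converge pointwise, hence in $L^1$. The second moments are bounded, so the convergence also holds with the weight $(1+|w|/L)^{3/2}$. It remains to bound the limit $\nu_\infty$ of $\nu$.

The function $\psi$ is smooth, with $\psi(0)=-\frac12\int K^2$ and $\psi'(0)=-\frac i6\int K^3$. By (B.6), $\operatorname{Re}\psi\le-c_\varepsilon$ on $[-1/\varepsilon,1/\varepsilon]$. Consider

$$\Xi(\tau,\theta)=\hat\zeta(\varepsilon\tau\theta)\exp\Big(\sum_kz_k\theta_k^2\psi(\tau\theta_k)\Big),\qquad0\le\tau\le1.$$

Each partial derivative of $\Xi$ is bounded by $C_\varepsilon e^{-c_\varepsilon|\theta|^2}$, uniformly in $\tau$. Since $\nabla\hat\zeta(0)=0$,

$$\hat\nu_\infty(\theta/L)=\Xi(1/L,\theta)-\Xi(0,\theta)-L^{-1}\partial_\tau\Xi(0,\theta).$$

By Taylor's formula, this function and its $\theta$-derivatives up to order $s+2$ have $L^2$ norm at most $C_\varepsilon L^{-2}$. Its inverse Fourier transform $q$ is the density of $\nu_\infty$ rescaled by $1/L$. The Cauchy–Schwarz inequality and Plancherel's theorem give

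$$\int(1+|w|)^{3/2}|q|\le C\|(1+|w|)^{s+2}q\|_2\le C_\varepsilon L^{-2}.\qquad∎$$

Proof of Theorems 2.1 and 2.2. Take $\omega=1_A$ and $\varepsilon\in[0,1]$, and put

$$Y=1_A(W+\varepsilon\zeta),\qquad I_j=E[(\Psi_j-Y)1_{\Omega_j}].$$

As $j\to-\infty$, $I_j$ tends to $Q(A)-EY$, where $Q=Q_{\sigma^2\Sigma_n,U_{-\infty}}$. By the limits found after Lemma 3.3, $Q(A)=\int_{A/\sigma}q_n+o(\sigma^{-1})$. Furthermore,

$$I_j-I_{j-1}=E[1_{\Omega_{j-1}\cap G_j}(\Psi_j-\Psi_{j-1})]-E[1_{D_j}(\Psi_j-Y)]-E[1_{\Omega_{j-1}\setminus G_j}(\Psi_{j-1}-Y)].$$

The first term is controlled by (3.22). Chebyshev's inequality and (3.17) give $|E_jY-1_A(M_j)|\le C\chi^{(j)}$. Hence, by Lemma 3.4(i),

$$|\Psi_j-E_jY|\le C\chi^{(j)}\quad\text{on }\Omega_{j-1}\cap G_j.\tag{3.26}$$

This controls the second term. On $\Omega_{j-1}\setminus G_j$ we have $E_j|W+\varepsilon\zeta-M_{j-1}|^2\le CR_j^2$. The same argument then gives $|\Psi_{j-1}-E_jY|\le C(R_j/\rho_j)^2\chi^{(j-1)}$ there. Since $E[(R_j/\rho_j)^21_{G_j^c}]\le Ce_j$, we arrive at

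$$|I_j-I_{j-1}|\le Ce_jE[\chi^{(j-1)}1_{\Omega_{j-1}}]+CE[\chi^{(j)}1_{D_j}].$$

Lemma 3.6, (3.20) and (3.26) now yield

$$|P(W+\varepsilon\zeta\in A)-Q(A)|\le|I_{j_0}|+\frac C{L\sigma}+o(\gamma_n),\qquad|I_{j_0}|\le\frac{CL}\sigma.\tag{3.27}$$

For a fixed $L_0\ge1$, choose $L=L_0$ if $p=3$, and $L=L_0\vee b^2\sigma$ if $p=2$. With $L_0=1$ and $\varepsilon=0$, (3.27) proves both Berry–Esseen bounds, because $\|q_n-\varphi_{\Sigma_n}\|_1=O(\sigma^{-1})$.

Assume (B.6) and fix $\varepsilon>0$. For those $n$ with $L>L_0$, we have $|I_{j_0}|\le Cb^2=o(\gamma_n)$. For those with $L=L_0$, we use Lemma 3.7. Since $\nu$ has total mass zero,

$$|\nu(A-M_{j_0})|\le\chi_L(M_{j_0})\int(1+|w|/L)^{3/2}\,|\nu|(dw).$$

Thus $|I_{j_0}|\le C_\varepsilon/(L_0\sigma)+o(\sigma^{-1})$ by Lemma 3.6. Letting first $n$ and then $L_0$ tend to infinity in (3.27), we obtain

$$\sup_A|P(W+\varepsilon\zeta\in A)-Q(A)|=o(\gamma_n).\tag{3.28}$$

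We next remove $\zeta$. The set $A(\tau)$ is the difference of two nested convex sets, and $|Q|(A(\tau))\le C\tau/\sigma$ by (3.19). So (3.28) gives, uniformly in $\tau$,

$$P(W\in A(\tau))\le2P(W+\varepsilon\zeta\in A(\tau+C\varepsilon))\le C(\tau+\varepsilon)/\sigma+o(\gamma_n).$$

By the independence of $W$ and $\zeta$,

$$|P(W\in A)-P(W+\varepsilon\zeta\in A)|\le P(W\in A(\varepsilon|\zeta|))\le C\varepsilon/\sigma+o(\gamma_n).$$

As $\varepsilon$ is arbitrary, both expansions follow.

Finally, suppose that (B.6) fails. Then $\theta K\in2\pi\mathbb Z$ a.e. for some $\theta\ne0$. The first coordinate of $T_n$ has bounded variance and lies on a lattice of span $2\pi/(|\theta|\sigma)$, so it has an atom of mass at least $c/\sigma$. Taking for $A$ the corresponding hyperplane gives $d(T_n,q_n)\ge c/\sigma$. ∎

Remark. Under (B.1)–(B.6), the rate in Theorem 2.1 is attained whenever $\int K^3\ne0$, in particular for non-negative kernels. For $s=1$, the Kolmogorov distance between $T_n$ and $N(0,\Sigma_n)$ is then asymptotic to

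$$\frac{|\int K^3|}{6\,(\int K^2)^{3/2}\,(2\pi f(x_1)\,nb_n)^{1/2}},$$

exactly as for independent data. We do not claim that (B.5) is necessary. The proof that $\Sigma_n\to\Sigma$ does not use $f(x_k)>0$. Coordinates with $f(x_k)=0$ therefore tend to zero in probability, and the theorem of [7] is recovered in full.

We end with the expansion around the limit law $N(0,\Sigma)$. Let $f_{0,t}$ be the density of $(X_0,X_t)$, and put

$$\Gamma_{kl}=-f(x_k)f(x_l)+\sum_{t\ne0}\big(f_{0,t}(x_k,x_l)-f(x_k)f(x_l)\big).$$

Variance corrections of this kind are familiar from work on mean squared error; compare [9].

COROLLARY 3.8. *Assume* (B.1)–(B.3) *and* (B.6). *Suppose also that $g$ is continuous, $f$ is differentiable at each $x_k$, and $K$ is even with $\int|uK(u)|\,du<\infty$. Then*

$$d\Big(T_n,\ \varphi_\Sigma+\frac{b_n}2\sum_{k,l}\Gamma_{kl}\,\partial_k\partial_l\varphi_\Sigma-\frac{\int K^3}{6(nb_n)^{1/2}}\sum_kf(x_k)\,\partial_k^3\varphi_\Sigma\Big)=o\big(b_n+(nb_n)^{-1/2}\big).$$

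*If $\Gamma\ne0$ and $\int K^3\ne0$, then $d(T_n,\varphi_\Sigma)$ has the exact order $b_n+(nb_n)^{-1/2}$.*

Proof. For $t\ge1$ put $Y=X_0-Z_0$ and $Y'=X_t-Z_t-a_tZ_0$. The density

$$f_{0,t}(u,v)=E[g(u-Y)\,g(v-Y'-a_t(u-Y))]$$

is bounded and continuous. Hence the $(k,l)$ entry of $b^{-2}\operatorname{Cov}(\xi_1,\xi_{1+t})$ tends to $f_{0,t}(x_k,x_l)-f(x_k)f(x_l)$. It is bounded by $C\varpi_t$, as follows by applying (3.6) conditionally on $\mathcal F_j$ and letting $j\to-\infty$.

Next, $b^{-1}E\xi_1^{\otimes2}=\Sigma+o(b)$. On the diagonal this follows from the differentiability of $f$ and the evenness of $K$. The other entries are bounded by $C\int_{|u|\ge c/b}|K|=o(b)$. Dominated convergence now gives $\Sigma_n=\Sigma+b\Gamma+o(b)$, and the expansion follows from Theorem 2.2.

Of the two correction functions, one is even and the other is odd. When both are non-zero they are linearly independent, and $q\mapsto\sup_A|\int_Aq|$ is a norm on their span. This gives the exact order. ∎
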